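# Bounding the Effects of Cross-World Threshold Policies by the Distance Between Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-world policy assigns treatment using values that covariates would have taken had the policy not been run. The identification criterion of Weber et al. (2020) excludes any chain of hidden confounders between such a value and the outcome. We ask how much is lost when the chain is present but long. We consider randomized experiments, and policies that shift the early treatments and assign a final treatment by thresholding a sum of covariate scores. Suppose the two worlds are $L$ links apart, and the covariates at each intermediate distance have at most $q$ possible total scores. We prove that the observed distribution then determines the effect to within $O(q/\sqrt L)$, for arbitrary real scores and arbitrarily strong confounding. The rate $L^{-1/2}$ is optimal for every fixed $q\ge2$, and $q$ of order $L\log L$ allows constant ambiguity. If the distribution in each arm is known only to within $1/L$, the upper bound still holds, and it is optimal for all $2\le q\le\sqrt L$ up to logarithmic factors.

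## 1 Introduction

A policy chooses each treatment from a unit's history. Ordinarily this history is the one produced by the policy itself. The *cross-world policies* of Weber et al. (2020), which extend the shift interventions on the treated of Sani et al. (2020), may also consult the *natural* history that would have occurred with no intervention. Their effects depend on the joint behavior of two worlds, of which an experiment shows only one per unit.

Weber et al. therefore require that no district of their cross-world graph contain both a natural variable and a counterfactual variable or outcome. Like the general criterion of Correa et al. (2021), this gives a yes or no answer. It treats a single confounder shared by the two worlds in the same way as a chain of a thousand.

When identification fails, bounds for a given distribution can be computed by polynomial programming (Zhang et al., 2022; Duarte et al., 2024). Narrow bounds are also available under quantitative restrictions on the confounders or the observed probabilities (Li et al., 2023; Jiang et al., 2023). We know of no earlier bound that shrinks with graphical distance, uniformly over distributions and with no limit on the strength of confounding.

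In this paper we prove such a bound for threshold policies in randomized experiments, and construct examples that show its limits. If the worlds are $L$ links apart and each intermediate layer of covariates has at most $q$ total scores, the ambiguity is $O(q/\sqrt L)$. For fixed $q$, the worst case is $\Theta(L^{-1/2})$. The district condition can thus be relaxed to a distance condition at exactly this price. No such relaxation holds for arbitrary decision rules, or for scores with arbitrarily many values.

The closest mathematical results concern distributions with matching margins. Diakonikolas et al. (2010) show that threshold rules can barely distinguish uniform bits from bits with limited independence. Bogdanov et al. (2016, 2022) study pairs in which neither distribution is uniform. On a path of binary covariates with exactly matching margins, our upper bound reduces to a classical estimate for the Euler characteristic of a simplicial complex (Björner & Kalai, 1988). With three or more levels that reduction fails, and large neighboring scores can cancel.

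We handle this by showing that cancellation makes a score recoverable from its neighbors, an idea related to the rigidity of perturbed lattices (Peres & Sly, 2014). Our lower bounds start from the parity models of Shpitser & Pearl (2006) and the cancelling masks of Chaum (1988). We replace the uniform masks by smooth ones, so that the hidden parity becomes visible to a threshold.

### 1.1 Instances of Threshold Policies

Suppose an opening advertisement affects the first days of a user's log and an eventual purchase. Suppose also that only nearby days share causes, and that the purchase shares causes only with the last days. Then $L$ is proportional to the length of the log. This is a substantive assumption, since one hidden trait affecting everything would give $L=1$.

- **Counting rules:** With at most $w$ binary indicators per layer, the ambiguity is $O(w/\sqrt L)$. **Possible question:** *How many users would have bought if all had seen the advertisement, and a coupon had gone to those with more than twenty clicks in the original log?*
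- **Weighted scores:** With one covariate of at most $q$ levels per layer, the ambiguity is $O(q/\sqrt L)$ whatever the signs and sizes of the weights. **Possible question:** *What if the coupon had been assigned by a logistic model fitted to daily ratings?*
- **Finely measured covariates:** With about $L\log L$ levels per covariate, even an unweighted sum can leave constant ambiguity. **Possible question:** *What if the coupon had been assigned by total seconds spent on the site?*

## 2 Preliminaries

Sets of variables are written in bold. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Logarithms are natural, and distances between distributions are in total variation.

### 2.1 Graphs and Models

Let $\mathcal G$ be an acyclic directed mixed graph on observed variables $\boldsymbol V$ with finite state spaces. A *model* for $\mathcal G$ is a structural equation model with independent errors, on a hidden variable DAG whose latent projection is $\mathcal G$ (Pearl, 2009). Hidden variables are unrestricted. We write $W(\boldsymbol r)$ for the value of $W$ when $\boldsymbol R$ is set to $\boldsymbol r$.

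### 2.2 Concentration and Smoothing

Besides the inequalities of Chebyshev, Kolmogorov and Hoeffding, we use two classical facts.

**Esseen's inequality** (Esseen, 1968). Let $\zeta_j$ be independent real variables with independent copies $\zeta_j'$. For every $\sigma>0$,
$$\sup_x P\Big(x\le\sum_j\zeta_j\le x+\sigma\Big)\le C\Big(\sum_j E\min\{1,(\zeta_j-\zeta_j')^2/\sigma^2\}\Big)^{-1/2}.$$

**Bernstein's inequality** (Boas, 1954, Chapter 11). Let $\mathcal B_\Omega$ be the space of bounded continuous functions on $\mathbb R$ whose Fourier transform is supported in $[-\Omega,\Omega]$. Every $h\in\mathcal B_\Omega$ satisfies $\|h'\|_\infty\le\Omega\|h\|_\infty$. Hence $\nabla_eh=h(\cdot+e)-h$ lies in $\mathcal B_\Omega$ and
$$\|\nabla_eh\|_\infty\le\min\{2,\Omega|e|\}\,\|h\|_\infty.\tag{1}$$

## 3 Approximate Identification of Threshold Policies

We first define the policies and the distance between worlds. We then reduce the problem to a comparison of two locally dependent sequences. All proofs are in the Appendix.

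### 3.1 Threshold Policies: Formal Definitions

Let $Y$ be the outcome, $\boldsymbol A$ the early treatments, and $B$ a binary final treatment. Let $\boldsymbol R$ consist of $\boldsymbol A$ and, possibly, some baseline covariates. Throughout we assume **randomization**: no variable in $\boldsymbol R\cup\{B\}$ has an observed or hidden parent, and $p(\boldsymbol r,b)>0$ for all $\boldsymbol r,b$. Thus $\boldsymbol V(\boldsymbol r,b)$ has law $p(\boldsymbol V\mid\boldsymbol r,b)$.

A *threshold policy* $f$ first applies an arbitrary map $\boldsymbol r\mapsto\boldsymbol r^f$ that changes only the coordinates in $\boldsymbol A$. It has disjoint sets $\boldsymbol W^{\mathfrak N}$ and $\boldsymbol W^f$ of natural and counterfactual *inputs*. These are non-descendants of $B$ lying outside $\boldsymbol R\cup\{Y\}$. Given real score functions $s_W$ and a cutoff $\tau$, the policy assigns
$$B(f)=\mathbf 1\Big\{\sum_{W\in\boldsymbol W^{\mathfrak N}}s_W\big(W(\boldsymbol R)\big)+\sum_{W\in\boldsymbol W^f}s_W\big(W(\boldsymbol R^f)\big)>\tau\Big\}.$$
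Its response is $Y(f)=Y(\boldsymbol R^f,B(f))$.

Two models are *$\delta$-close* if they share $p(\boldsymbol R,B)$ and their laws $p(\boldsymbol V\mid\boldsymbol r,b)$ are within $\delta$ for every $\boldsymbol r,b$. Let $\operatorname{width}_\delta(f)$ be the supremum, over $\delta$-close models, of the distance between their laws of $Y(f)$. The response is identified exactly when $\operatorname{width}_0(f)=0$.

### 3.2 The Graphical Distance Between Worlds

Among the inputs and $Y$, call two variables *linked* if $\mathcal G$ has a path between them that has no colliders and avoids $\boldsymbol R\cup\{B\}$. Two sets of variables are tied to a particular world:

- $\boldsymbol N$ consists of the natural inputs that are descendants of $\boldsymbol A$.
- $\boldsymbol P$ consists of $Y$ and the counterfactual inputs that are descendants of $\boldsymbol A$.

The *distance between worlds*, $L$, is the least number of links in a path from $\boldsymbol N$ to $\boldsymbol P$. We treat $2\le L<\infty$. For $\ell<L$, the *layer* $\Lambda_\ell$ consists of the inputs at distance $\ell$ from $\boldsymbol N$. The last layer $\Lambda_L$ contains $Y$ and all remaining inputs. For $1\le\ell<L$, let $q_\ell$ be the number of possible values of $\sum_{W\in\Lambda_\ell}s_W(W)$, and put
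$$D=\sum_{\ell=1}^{L-1}q_\ell^{-2}.$$

The basic example is the path graph
$$\mathcal P_L:\qquad A\to Z_0\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_{L-1}\leftrightarrow Y,\qquad A\to Y\leftarrow B,$$
with every $Z_\ell$ a natural input. Its distance is $L$ and its layers are singletons. It violates the district condition of Weber et al. for every $L$.

A *chain* is a random vector $(T_0,\dots,T_L,I)$ built from independent $U_0,\dots,U_{L+1}$, where $T_\ell=t_\ell(U_\ell,U_{\ell+1})$ is real and $I\in\{0,1\}$ is a function of $(U_L,U_{L+1})$. We require $t_\ell$ to take at most $q_\ell$ values for $1\le\ell<L$. The *left margin* is $(T_0,\dots,T_{L-1})$ and the *right margin* is $(T_1,\dots,T_L,I)$. Two chains are *$\delta$-close* if the laws of their left margins are within $\delta$, and so are those of their right margins.

**Proposition 1.** *Fix $\boldsymbol r$, $b$ and a set $\mathcal E$ of outcome values. Let $T_\ell$ be the total score of the inputs in $\Lambda_\ell$, with natural inputs evaluated at $\boldsymbol r$ and counterfactual inputs at $\boldsymbol r^f$. Let $I=\mathbf 1\{Y(\boldsymbol r^f,b)\in\mathcal E\}$. Then $(T_0,\dots,T_L,I)$ is a chain, and $\delta$-close models give $\delta$-close chains.*

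For a chain, write $S=\sum_\ell T_\ell$. Let $\Delta_j$ have the law of the change in $S$ when $U_j$ is redrawn independently. Define
$$v_j(\sigma)=E\min\{1,\Delta_j^2/\sigma^2\},\qquad v(\sigma)=\sum_{j=1}^Lv_j(\sigma).$$
If the hidden variables move the total score often, it is unlikely to be near the cutoff.

**Lemma 1.** *For every $\sigma>0$, we have $\sup_xP(x\le S\le x+\sigma)\le Cv(\sigma)^{-1/2}$.*

In a stretch where they rarely move it, one score is nearly redundant. A *block* is an integer interval $[a,z]\subseteq[1,L-1]$ with a marked index $a\le\ell<z$, such that $\sum q_j^{-2}\ge64$ on each of $[a,\ell]$ and $[\ell+1,z]$.

**Lemma 2.** *If a block has $\sum_{j=a}^zv_j(\sigma)\le1/16$, then some function $\hat T$ of $(T_j:a\le j<z,\ j\ne\ell)$ satisfies $P(|T_\ell-\hat T|>14\sigma)\le1/8$.*

Choosing a scale $\sigma$ that balances the two lemmas gives the following comparison.

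**Lemma 3.** *Any two $\delta$-close chains satisfy*
$$\sup_x\big|P(S\le x,I=1)-P(S'\le x,I'=1)\big|\le C\big(D^{-1/2}+\sqrt\delta\big).$$

### 3.3 Upper and Lower Bounds for Threshold Policies

**Theorem 1.** *Under randomization, every threshold policy with distance $2\le L<\infty$ satisfies, for $0\le\delta\le1$,*
$$\operatorname{width}_\delta(f)\le C\Big(\sum_{\ell=1}^{L-1}q_\ell^{-2}\Big)^{-1/2}+C\sqrt\delta.$$
*In particular, $\operatorname{width}_0(f)\le Cq/\sqrt L$ if every $q_\ell\le q$.*

The constant does not depend on the graph, the scores or the observed distribution. No positivity is required of the inputs.

**Theorem 2.** *Let $L,q\ge2$. On $\mathcal P_L$, with $A,B,Y$ binary, consider policies that set $A=1$ and $B=\mathbf 1\{Z_0+\dots+Z_{L-1}>\tau\}$, using natural covariates with at most $q$ integer levels.*

1. *Some such policy has*
$$\operatorname{width}_0(f)\ge c\min\Big\{1,\sqrt{\frac q{L\log q}}\Big\}.$$
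2. *For each $0<\delta\le1$, some such policy has*
$$\operatorname{width}_\delta(f)\ge c\min\Big\{1,\frac q{\log q\,\sqrt{L\log(3L/\delta)}}\Big\}.$$
3. *If the covariates are binary and the threshold is replaced by their parity, then $\operatorname{width}_0(f)=1$.*

Part 1 matches Theorem 1 for every fixed $q$. For $q\le\sqrt L$ and $\delta=1/L$, the two theorems place the worst width on $\mathcal P_L$ between $cq/(\sqrt L\log^{3/2}L)$ and $Cq/\sqrt L$.

Part 2 also limits estimation from $n$ independent units. With $\delta=1/(2n)$, the two models in its proof give sample distributions within $1/2$ of each other. In one of these models, any estimator errs by at least half the displayed bound with probability at least $1/4$.

## 4 Conclusion

For threshold policies in randomized experiments, with a bounded number of scores per layer, confounding between worlds at distance $L$ costs $\Theta(L^{-1/2})$ in the worst case. Neither the restriction on the rule nor the restriction on the scores can simply be dropped. One gap remains. When the observed distribution is known exactly and $q$ grows, our lower bound is of order $\sqrt{q/(L\log q)}$ and our upper bound is of order $q/\sqrt L$. We do not know the correct power of $q$ in that case.

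## References

A. Björner and G. Kalai. An extended Euler–Poincaré theorem. *Acta Mathematica*, 161, 1988.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan, and A. Srinivasan. Bounded indistinguishability for simple sources. *ITCS*, 2022.

D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1, 1988.

J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39, 2010.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 119, 2024.

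C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1968.

Z. Jiang, L. Wei, and M. Kocaoglu. Approximate causal effect identification under weak confounding. arXiv:2306.13242, 2023.

A. Li, S. Mueller, X. Shu, and J. Pearl. Epsilon-identifiability of causal quantities. arXiv:2301.12022, 2023.

J. Pearl. *Causality*. Cambridge University Press, 2009.

Y. Peres and A. Sly. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490, 2014.

N. Sani, J. J. R. Lee, and I. Shpitser. Identification and estimation of causal effects defined by shift interventions. *UAI*, 2020.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

N. Weber, L. Boyles, and S. Zarar. Identifying the causal effects of cross-world policies. *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.

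J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## Appendix

### Proofs

**Proof of Proposition 1.** Take an observed or hidden variable outside $\boldsymbol R\cup\{B\}$. Its descendants among the inputs and $Y$, counting itself, are pairwise linked. They therefore lie in $\Lambda_{j-1}\cup\Lambda_j$ for some $1\le j\le L$. Put its error term into $U_j$ for one such $j$, and let $U_0,U_{L+1}$ be constant. The $U_j$ are independent. Under any setting of $\boldsymbol R$ and $B$, the variables in $\Lambda_\ell$ are functions of $(U_\ell,U_{\ell+1})$. This gives a chain.

An input that is not a descendant of $\boldsymbol A$ satisfies $W(\boldsymbol r)=W(\boldsymbol r^f)$. The left margin involves no member of $\boldsymbol P$, so it is a fixed function of $\boldsymbol V(\boldsymbol r,b)$. The right margin involves no member of $\boldsymbol N$, so it is a fixed function of $\boldsymbol V(\boldsymbol r^f,b)$. Closeness now follows from randomization. □

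**Proof of Lemma 1.** We may assume $v(\sigma)\ge1$. Choose a residue class $J\subseteq[1,L]$ modulo 3 with $\mu:=\sum_{j\in J}v_j(\sigma)\ge v(\sigma)/3$. Condition on all $U_i$ with $i\notin J$. The variables $\zeta_j=T_{j-1}+T_j$, $j\in J$, are then independent, and $S-\sum_J\zeta_j$ is constant.

The $j$th term in the conditional form of Esseen's inequality is a function of $(U_{j-1},U_{j+1})$. It takes values in $[0,1]$ and has mean $v_j(\sigma)$. These terms are independent, so by Chebyshev's inequality their sum is at least $\mu/2$ except with probability $4/\mu$. Hence $P(x\le S\le x+\sigma)\le C\mu^{-1/2}+4/\mu\le Cv(\sigma)^{-1/2}$. □

**Proof of Lemma 2.** *Step 1: a telescoping representation.* Let $\tilde U$ be an independent copy of $U$. Put
$$G_j=t_j(U_j,\tilde U_{j+1}),\qquad\tilde T_j=t_j(\tilde U_j,\tilde U_{j+1}).$$
We can realize $\Delta_j$ as
$$\Delta_j=\big[t_{j-1}(U_{j-1},U_j)+t_j(U_j,\tilde U_{j+1})\big]-\big[t_{j-1}(U_{j-1},\tilde U_j)+t_j(\tilde U_j,\tilde U_{j+1})\big].$$
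Rearranging gives
$$T_{j-1}=G_{j-1}-G_j+\tilde T_j+\Delta_j.\tag{2}$$

Exchanging $U_j$ and $\tilde U_j$ shows that $\Delta_j$ is symmetric. The $\Delta_j$ with even $j$ use disjoint variables and so are independent, as are those with odd $j$. Within each parity class of $[a+1,z]$, apply Kolmogorov's maximal inequality at level $\sigma$ to the centered variables $\Delta_j\mathbf 1\{|\Delta_j|\le\sigma\}$. It follows that all initial partial sums of the $\Delta_j$ in both classes have modulus at most $\sigma$, except with probability at most
$$\sum_{j=a+1}^z\Big(P(|\Delta_j|>\sigma)+\sigma^{-2}E\big[\Delta_j^2;\,|\Delta_j|\le\sigma\big]\Big)\le\frac1{16}.$$
Outside this exceptional event, every sum of consecutive $\Delta_j$ in $[a+1,z]$ has modulus at most $4\sigma$.

*Step 2: estimating $G_\ell$.* Condition on $\tilde U$. The $G_j$ are now independent, and $G_j$ has at most $q_j$ values. Let $G_j^*$ be a conditionally independent copy of $G_j$, and define the nondecreasing function $F_j(x)=E\operatorname{sgn}(x-G_j^*)$. By symmetry,
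$$EF_j(G_j+\sigma)\ge P(G_j=G_j^*)\ge1/q_j,\qquad EF_j(G_j-\sigma)\le-1/q_j.$$
Put $H(y)=\sum_{j=a}^\ell F_j(G_j+y)/q_j$ and $K=\sum_{j=a}^\ell q_j^{-2}\ge64$. Then $EH(\sigma)\ge K$ and $EH(-\sigma)\le-K$, and both variances are at most $K$. Thus $H(-\sigma)<0<H(\sigma)$ except with probability at most $2/64$.

For $a\le j\le\ell$, let $X_j=\sum_{i=j}^{\ell-1}(T_i-\tilde T_{i+1})$, and define
$$\hat G_\ell=\inf\Big\{x:\sum_{j=a}^\ell F_j(X_j+x)/q_j>0\Big\}.$$
This is a finite function of $T_a,\dots,T_{\ell-1}$ and $\tilde U$. Outside the exceptional event of Step 1, equation (2) gives $|X_j-(G_j-G_\ell)|\le4\sigma$. The sum defining $\hat G_\ell$ is then at least $H(\sigma)$ at $x=G_\ell+5\sigma$, and at most $H(-\sigma)$ at $x=G_\ell-5\sigma$. Outside both exceptional events, therefore, $|\hat G_\ell-G_\ell|\le5\sigma$.

*Step 3: estimating $T_\ell$.* Repeat Step 2 on $[\ell+1,z]$ with $X_j=-\sum_{i=\ell+1}^{j-1}(T_i-\tilde T_{i+1})$, which approximates $G_j-G_{\ell+1}$ within $4\sigma$. This gives an estimate $\hat G_{\ell+1}$ from $T_{\ell+1},\dots,T_{z-1}$ and $\tilde U$. Set $\hat T=\hat G_\ell-\hat G_{\ell+1}+\tilde T_{\ell+1}$.

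By (2), $|T_\ell-\hat T|\le14\sigma$ except with probability at most $1/16+4/64=1/8$. Finally, fix a value of $\tilde U$ at which the conditional failure probability is at most $1/8$. □

**Proof of Lemma 3.** We may assume $D\ge260$ and $\delta\le1$. Each $q_j^{-2}$ is at most 1, so scanning from left to right produces $M=\lfloor D/130\rfloor$ disjoint blocks. We compute $v$ in the first chain.

*Step 1: smooth functions.* Fix any $\sigma$ with $v(\sigma)\le M/32$, and set $\Omega=1/(56\sigma)$. At least $M/2$ blocks satisfy the hypothesis of Lemma 2. Choose $k\le M/2$ of them, with marked indices $\ell_i$ and errors $e_i=T_{\ell_i}-\hat T_i$. We use the same functions $\hat T_i$ in both chains.

The error of a block $[a,z]$ depends only on $U_a,\dots,U_z$, so the errors are independent. In the first chain, $\Pi=\prod_i\min\{2,\Omega|e_i|\}$ therefore satisfies
$$E\Pi\le(2/8+14\sigma\Omega)^k=2^{-k}.$$
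Since $\Pi\in[0,2^k]$ is a function of the left margin, its mean in the second chain is at most $2^{-k}+2^k\delta$.

Let $h\in\mathcal B_\Omega$ take values in $[0,1]$. For $J\subseteq\{1,\dots,k\}$ put $S_J=S-\sum_{i\in J}e_i$. Then
$$\sum_J(-1)^{|J|}h(S_J)=(\nabla_{e_1}\cdots\nabla_{e_k}h)\Big(S-\sum_ie_i\Big).\tag{3}$$
By (1), the right side has modulus at most $\Pi$.

If $i\in J$, then $Ih(S_J)$ does not involve $T_{\ell_i}$. In each chain, the pieces $(T_0,\dots,T_{\ell_i-1})$ and $(T_{\ell_i+1},\dots,T_L,I)$ are independent. Each piece has laws within $\delta$ in the two chains. So for every nonempty $J$, the two means of $Ih(S_J)$ differ by at most $2\delta$. Multiplying (3) by $I$ and isolating $J=\emptyset$ gives
$$|E[Ih(S)]-E[I'h(S')]|\le2^{1-k}+3\cdot2^k\delta.$$
Take $k=\lfloor\min\{M/2,\tfrac12\log_2(1/\delta)\}\rfloor$. The right side is then at most $\eta:=C(2^{-M/2}+\sqrt\delta)$.

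*Step 2: removing the smoothing.* This is the usual Berry–Esseen smoothing argument. Write $F(x)=P(S\le x,I=1)$, and define $F'$ likewise for the second chain. Let $X$ have the Fejér density with Fourier support $[-\Omega,\Omega]$. For a suitable $r=C\sigma$, we have $P(|X|>r)\le1/8$. Applying Step 1 to $h(y)=P(X\le x-y)$ gives
$$|E(F'-F)(x-X)|\le\eta\quad\text{for all }x.\tag{4}$$

Suppose first that $v(\sigma)<M/32$ for all $\sigma>0$. Letting $\sigma\to0$ in (4) gives $|F'-F|\le\eta$ at common continuity points, and hence everywhere by right continuity.

Otherwise we can choose $\sigma$ with $v(\sigma)=M/32$, because $v$ is continuous and vanishes at infinity. Lemma 1 gives
$$\omega:=\sup_x\big(F(x+2r)-F(x)\big)\le CM^{-1/2}.$$
Let $\Gamma=\sup|F'-F|$. We may assume $\Gamma>\omega$. If $(F'-F)(x_0)=\gamma>\omega$, monotonicity gives $F'-F\ge\gamma-\omega$ on $[x_0,x_0+2r]$. Then (4) at $x_0+r$ yields
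$$\eta\ge\tfrac78(\gamma-\omega)-\tfrac18\Gamma.$$
If instead $(F-F')(x_0)=\gamma>\omega$, the same inequality follows from the interval $[x_0-2r,x_0]$. Letting $\gamma$ approach $\Gamma$ gives $\Gamma\le\frac43(\eta+\omega)\le C(D^{-1/2}+\sqrt\delta)$. □

**Proof of Theorem 1.** The vector $\boldsymbol R$ is independent of all other error terms. Indexing the variables of Proposition 1 by $\boldsymbol r$ and $b$, we have
$$P(Y(f)\in\mathcal E)=\sum_{\boldsymbol r}p(\boldsymbol r)\Big[P(S_{\boldsymbol r}\le\tau,I_{\boldsymbol r,0}=1)+P(I_{\boldsymbol r,1}=1)-P(S_{\boldsymbol r}\le\tau,I_{\boldsymbol r,1}=1)\Big].$$
Between $\delta$-close models, the middle term changes by at most $\delta$. Lemma 3 bounds the change in the other two, uniformly in $\mathcal E$. □

**Proof of Theorem 2.** *Step 1: from hidden parity to a threshold.* For $\alpha\in\{0,1\}$, we will construct integers $X_0,\dots,X_{L-1}$ and a bit $\beta$ from independent hidden variables $G_1,\dots,G_L$ and a constant $G_0$. Each $X_\ell$ will depend only on $G_\ell,G_{\ell+1}$ and private noise, and $\beta$ only on $G_L$. Writing $S=\sum_\ell X_\ell$, we will ensure that:

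- (a) $S\equiv\alpha+\beta\pmod2$;
- (b) the law of $(X_1,\dots,X_{L-1},\beta)$ does not depend on $\alpha$;
- (c) the two laws of $(X_0,\dots,X_{L-1})$ are within $\delta$.

Let $A$ and $B$ be fair coins. Set $Z_0=(1-A)X_0$, $Z_\ell=X_\ell$ for $\ell\ge1$, and $Y=A\,\mathbf 1\{B=\beta\}$. This defines two models for $\mathcal P_L$, which are $\delta$-close by (b) and (c).

Units with natural $A=1$ have the same response distribution in both models, by (b). So the two values of $P(Y(f)=1)$ differ by $\Phi(\tau)/2$, where
$$\Phi(\tau)=\sum_\alpha(-1)^\alpha P_\alpha\big(\mathbf 1\{S>\tau\}=\beta\big).$$
For an integer $x$, property (a) gives
$$|\Phi(x-1)-\Phi(x)|=\Big|\sum_\alpha(-1)^\alpha E_\alpha[2\beta-1;\,S=x]\Big|=P_0(S=x)+P_1(S=x).$$
By Chebyshev's inequality, some integer $x$ has $P_0(S=x)\ge c(1+\operatorname{Var}_0S)^{-1/2}$. One of the cutoffs $x-1$ and $x$ therefore has
$$\operatorname{width}_\delta(f)\ge c(1+\operatorname{Var}_0S)^{-1/2}.\tag{5}$$

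*Step 2: binary covariates.* Let $G_0=\alpha$ and let $G_1,\dots,G_L$ be fair bits. Take $X_\ell=G_\ell\oplus G_{\ell+1}$ and $\beta=G_L$. Properties (a)–(c) hold with $\delta=0$, and $\operatorname{Var}S=L/4$. Thus (5) gives $c/\sqrt L$, which proves parts 1 and 2 for bounded $q$.

Under the parity rule, every unit with natural $A=0$ has $Y(f)=1-\alpha$. Letting $p(A=0)$ tend to 1 proves part 3.

*Step 3: smooth masks.* Now let $q$ be large. Put $m=16\lfloor q/16\rfloor$ and $u=\lceil9\log m\rceil$, so that $16u\le m$. Represent $\mathbb Z_m$ by the integers in $(-m/2,m/2]$. The *spectrum* of a function on $\mathbb Z_m$ is the support of its discrete Fourier transform.

Let $\psi(x)\propto\cos^{2u}(\pi x/m)$, normalized so that $\psi^2$ is a probability law. The spectrum of $\psi$ lies in $[-u,u]$, and
$$\sum_{|x|\ge m/6}\psi(x)^2\le m(9/16)^u\le m^{-4}.\tag{6}$$
Let $\rho$ be the Jackson kernel, normalized as a probability law:
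$$\rho(x)\propto\Big|\sum_{k=0}^{m/16-1}e^{2\pi ikx/m}\Big|^4.$$
Its spectrum lies in $[-w,w]$, where $w=m/8$. Since $|\sin(\pi x/m)|\ge2|x|/m$, we have $\rho(x)\le(8/|x|)^4$. Hence its second moment is at most $C$.

The frequency $m/2$ is absent from $\rho$. So $\rho_\alpha(x)=(1+(-1)^{x+\alpha})\rho(x)$ is a probability law on the integers of parity $\alpha$, again with second moment at most $C$.

Fix an integer $1\le d\le m^2$. Let $G_0=0$, and draw independently
$$G_1,\dots,G_{L-1}\sim\psi^2,\qquad G_L\sim\rho,\qquad\xi_0\sim\rho_\alpha.$$
For $1\le\ell<L$, independently draw $\xi_\ell\sim\rho_0$ if $d$ divides $\ell$, and set $\xi_\ell=0$ otherwise. Define
$$X_\ell=G_{\ell+1}-G_\ell+\xi_\ell\ \text{ reduced modulo }m,\qquad\beta=G_L\bmod2.$$
Property (a) holds because $m$ is even. Property (b) holds because only $X_0$ involves $\xi_0$.

*Step 4: the variance.* Over the integers,
$$S=G_L+\sum_\ell\xi_\ell+m\sum_\ell K_\ell,$$
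where $K_\ell\in\{-1,0,1\}$ records the reduction of $X_\ell$. We have $K_\ell=0$ unless one of $|G_\ell|,|G_{\ell+1}|,|\xi_\ell|$ is at least $m/6$. Also, $K_\ell$ and $K_{\ell'}$ are independent when $|\ell-\ell'|\ge2$. At most $2+L/d$ variables were drawn from $\rho$, $\rho_0$ or $\rho_1$. Using (6) and their bounded second moments,
$$\operatorname{Var}\Big(m\sum_\ell K_\ell\Big)\le3m^2\sum_\ell P(K_\ell\ne0)\le6L/m^2+C(1+L/d).$$
Hence $\operatorname{Var}S\le C(1+L/d)$. Once (c) is established, (5) gives
$$\operatorname{width}_\delta(f)\ge c\min\{1,\sqrt{d/L}\}.\tag{7}$$

*Step 5: hiding $\alpha$.* The vector $(X_0,\dots,X_{L-1})$ is in bijection with its partial sums modulo $m$,
$$y_j=G_j+\Xi_j,\qquad\Xi_j=\xi_0+\dots+\xi_{j-1},\qquad1\le j\le L.$$
The offset $\Xi_j$ is constant on consecutive runs of at most $d$ indices. Given the offsets, the $y_j$ are independent. In a run with offset $x$, those with $j<L$ have probability $\Psi(\boldsymbol y-x\mathbf 1)^2$, where $\Psi(\boldsymbol y)=\prod_j\psi(y_j)$. The final value $y_L$ has probability $\rho(y_L-\Xi_L)$.

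The squared moduli of the orthonormal Fourier coefficients of $\Psi$ form the law of at most $d$ independent symmetric frequencies $k_j\in[-u,u]$. Delete the coefficients with $|\sum_jk_j|>w/2$. If $du\le m/16$, nothing is deleted. In general, Hoeffding's inequality bounds the deleted mass $\varepsilon$ by
$$\varepsilon\le2\exp\big(-m^2/(512du^2)\big).$$
Renormalizing gives a real unit vector $\tilde\Psi$ with $\langle\Psi,\tilde\Psi\rangle=\sqrt{1-\varepsilon}$. By Cauchy–Schwarz, the laws $\Psi^2$ and $\tilde\Psi^2$ are within $\frac12\|\Psi-\tilde\Psi\|_2\|\Psi+\tilde\Psi\|_2=\sqrt\varepsilon$. Moreover, for every $\boldsymbol y$, the function $x\mapsto\tilde\Psi(\boldsymbol y-x\mathbf 1)^2$ has spectrum in $[-w,w]$.

We claim that replacing $\Psi$ by $\tilde\Psi$ in every run makes the two laws of $(y_1,\dots,y_L)$ identical. To compute their difference at a point, sum out the offsets in order. Start from
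$$\rho_0(x)-\rho_1(x)=2(-1)^x\rho(x),$$
whose spectrum lies in $m/2+[-w,w]$. Then proceed as follows.

1. For each run, multiply by $\tilde\Psi(\boldsymbol y-x\mathbf 1)^2$. The spectrum stays in $m/2+[-2w,2w]$, which is disjoint from $[-w,w]$.
2. Between runs, convolve with $\rho_0$. Its spectrum lies in $[-w,w]\cup(m/2+[-w,w])$, so this returns the spectrum to $m/2+[-w,w]$.
3. After the last run, multiply by $\rho(y_L-x)$ and sum over $x$. The product has spectrum in $m/2+[-3w,3w]$, which omits zero, so the sum vanishes.

This proves the claim. If nothing was deleted, (c) holds with $\delta=0$. Taking $d=\lfloor m/(16u)\rfloor$ in (7) proves part 1.

In general there are at most $L$ runs, so the two original laws are within $2\sqrt2\,L\exp(-m^2/(1024du^2))$. This is at most $\delta$ for
$$d=\Big\lfloor\frac{m^2}{1024u^2\log(3L/\delta)}\Big\rfloor.$$
If $d\ge1$, then (7) proves part 2. If $d=0$, the expression in part 2 is $O(L^{-1/2})$, and Step 2 proves it. □
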